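# Finding Exponentially Many Similar/Diverse Solutions in Answer Set Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Eiter, Erdem, Erdogan and Fink proved that deciding whether an answer set program has $n$ solutions that are $k$-similar, or $k$-diverse, is NP-complete, assuming that $n$ is polynomial in the size of the input. We remove this assumption. For ground normal nested programs and $n$ in binary, both problems are NEXP-complete. The upper bound covers every distance measure whose comparison with $k$ is in NP. The lower bound holds for the largest (resp. smallest) pairwise Hamming distance, on programs of constant bandwidth whose answer sets can be counted in polynomial time.

For the Hamming distance we also classify the problems for fixed $k$. Diversity is PP-complete for $k\le 1$, PSPACE-complete for $k=2$ and NEXP-complete for $k\ge 3$, whereas similarity is NP-complete for every fixed $k\ge 1$. Finally, $n$ solutions with at least half the optimal minimum Hamming distance can be listed in polynomial space, and no better factor is possible in polynomial space unless PSPACE = NEXP.

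## 1 Introduction

A declarative specification often has far more solutions than anyone can inspect, so it is natural to ask for a collection of solutions that lie close together or far apart. Eiter et al. (2013) formalized such requests in Answer Set Programming (ASP). Their basic result is that the existence of $n$ solutions that are $k$-similar, or $k$-diverse, is NP-complete. It rests on the assumption that $n$ is polynomial in the size of the input. This suits a user who will read the solutions one by one. In other uses, however, $n$ is itself the quantity of interest and may be exponential.

**Code design.** Suppose that a program describes the binary words that a storage medium accepts. Solutions at pairwise Hamming distance at least 2 form a code that detects one error, and at distance at least 3 they form a code that corrects one. A code carrying 100 bits has $2^{100}$ words, so its size is naturally given in binary.

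**Product configuration.** A manufacturer may ask how many substantially different products a configuration model permits. It may also ask for the size of a largest product family in which any two members differ in at most $k$ features. Neither question requires that the products be listed.

We determine the complexity of such questions for ground normal nested programs, with no bound on $n$. Our contributions are as follows.

- We show that the similarity and diversity problems are NEXP-complete (Section 4, Theorem 1). Membership holds for all distance measures whose comparison with $k$ is in NP. Hardness holds for the Hamming distance and programs of constant bandwidth, hence of constant treewidth. For similarity, it holds even when the solutions are the models of a Horn 2-CNF formula.

- We classify the problems for fixed Hamming distance $k$ (Theorem 2). Diversity is PP-complete for $k\le1$, PSPACE-complete for $k=2$ and NEXP-complete for $k\ge3$. Similarity is NP-complete for $k\ge1$. The two problems, which have equal complexity in the analysis of Eiter et al., thus come apart.

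- We obtain an unconditional lower bound (Corollary 1). For the Hamming distance and programs with $m$ atoms, the nondeterministic time needed is $2^{\Theta(m)}$, up to polynomial factors.

- For the Hamming distance, we show that maximal sets and factor-2 approximations of the most diverse set can be listed in polynomial space. Improving on the factor 2 is NEXP-hard (Theorems 3 and 4).

Diverse solutions have since been studied for propositional formulas, database queries and argumentation. In the work known to us, the number of solutions is constant, unary or a parameter. Section 5 discusses this work and the origins of the techniques we use.

## 2 Answer Set Programming

We use the propositional programs of Eiter et al. (2013), with the semantics of Lifschitz et al. (1999).

**Programs.** Formulas are built from atoms, $\top$ and $\bot$ by conjunction, disjunction and $\mathit{not}$. A *rule* has the form $F\leftarrow G$, where $G$ is a formula and $F$ is an atom or $\bot$. In the latter case it is a *constraint*, written $\leftarrow G$. A *(normal nested) program* is a finite set of rules. It is *normal* if every body is a conjunction of literals, that is, of atoms and negated atoms. Throughout, $m$ is the number of atoms of the program.

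**Answer sets.** The reduct of a program by a set $s$ of atoms replaces each outermost subformula $\mathit{not}\ G$ by $\bot$ if $s$ satisfies $G$, and by $\top$ otherwise. The set $s$ is an *answer set* if it is a minimal model of this reduct. This can be tested in polynomial time. The answer sets of a normal program are pairwise incomparable under inclusion.

**Restricted programs.** A *choice program* consists of the rule $p\leftarrow \mathit{not}\ \mathit{not}\ p$ for each atom $p$, together with constraints whose bodies are conjunctions of literals. Each constraint expresses a clause, and the answer sets are exactly the models of these clauses. We call the program *Horn 2-CNF* if every clause has at most two literals, at most one of them positive.

A program has *bandwidth* at most $b$ if its atoms can be numbered so that any two atoms in a common rule have numbers differing by at most $b$. Its primal graph then has treewidth at most $b$.

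## 3 Computational Problems

As in the complexity analysis of Eiter et al., we identify solutions with answer sets. A *distance measure* $\Delta$ maps sets of solutions to nonnegative integers. We call it *NP-checkable* if deciding $\Delta(S)\le k$ (resp. $\Delta(S)\ge k$) is in NP when $S$ is listed explicitly. All measures admitted by Eiter et al. have this property.

The Hamming distance of two answer sets is $d(s,s')=|s\mathbin{\triangle}s'|$, taken over all atoms. Unless another measure is mentioned, we use
$$\Delta_{\max}(S)=\max_{s\ne s'\in S}d(s,s')\quad\text{for similarity},\qquad \Delta_{\min}(S)=\min_{s\ne s'\in S}d(s,s')\quad\text{for diversity}.$$
A set $S$ is *$k$-similar* if all its pairwise distances are at most $k$, and *$k$-diverse* if they are all at least $k$. In the following problems, $n\ge2$ is written in binary and is otherwise unrestricted.

> **$n$ $k$-similar solutions** (resp. **$n$ $k$-diverse solutions**)
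> The input is a program and integers $n,k$. Is there a set $S$ of $n$ answer sets with $\Delta(S)\le k$ (resp. $\Delta(S)\ge k$)?

> **maximal $n$ $k$-similar solutions** (resp. **maximal $n$ $k$-diverse solutions**)
> For the same input, list a set that is inclusion-maximal among the $k$-similar (resp. $k$-diverse) sets of at most $n$ answer sets.

> **$n$ most diverse solutions**
> The input is an integer $n$ and a program with at least $n$ answer sets. List $n$ answer sets for which $\Delta_{\min}$ attains its largest possible value, denoted $\mathit{opt}$.

The output of the listing problems may be exponentially long. As usual, it is written to a write-only tape that does not count towards the space bound.

## 4 Complexity Results

Table 1 compares our results with those for polynomially bounded $n$. We give the ideas here and the full proofs in Appendix A.

**Table 1.** Complexity with and without a bound on $n$.

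| # | Problem | $n$ polynomial (Eiter et al., general measures) | $n$ in binary (Hamming distance) |
|---|---|---|---|
| 1 | $n$ $k$-similar solutions | NP-complete | NEXP-complete |
| 2 | $n$ $k$-diverse solutions | NP-complete | NEXP-complete |
| 3 | $n$ $k$-similar, fixed $k\ge1$ | in NP | NP-complete |
| 4 | $n$ $k$-diverse, fixed $k\le1$ | in NP | PP-complete |
| 5 | $n$ $k$-diverse, $k=2$ | in NP | PSPACE-complete |
| 6 | $n$ $k$-diverse, fixed $k\ge3$ | in NP | NEXP-complete |
| 7 | maximal $n$ $k$-similar/diverse | FNP//log-complete | polynomial space |
| 8 | $n$ most diverse | $\mathrm{FP^{NP}}$-complete | factor 2 in polynomial space; any better factor NEXP-hard |

**Theorem 1.** *The problems $n$ $k$-similar solutions and $n$ $k$-diverse solutions are in NEXP for every NP-checkable measure, and NEXP-complete for the Hamming distance. There is a constant $b$ such that hardness holds for programs of bandwidth at most $b$, and moreover*

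1. *for diversity, with $k=3$ and normal programs;*
2. *for similarity, with $k$ part of the input and Horn 2-CNF choice programs, or alternatively normal programs.*

Membership is by guessing the set. For hardness, we must realize an exponentially large independent set problem as the Hamming geometry of the answer sets of a small program. We let a head walk along the binary digits of a grid position, which connects that position to its neighbors by paths. Paths of even length identify their ends, and paths of odd length put their ends in conflict. In this way the independent sets encode tilings. To pass to similarity, we color the solutions with three colors and turn the closest pairs into the farthest ones.

The NP-hardness proof of Eiter et al. takes $n=1$ and so reflects the difficulty of finding one answer set. In the hard instances of Theorem 1, the answer sets can be found and counted in polynomial time. All the difficulty lies in the distance requirement.

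**Theorem 2.** *For the Hamming distance and fixed $k$, the problem $n$ $k$-diverse solutions is*

1. *PP-complete if $k\le1$;*
2. *PSPACE-complete if $k=2$;*
3. *NEXP-complete if $k\ge3$.*

*Hardness in cases 2 and 3 holds for bandwidth bounded by a constant depending only on $k$. If only normal programs are allowed, cases 1 and 3 are unchanged and the case $k=2$ is PP-complete. In contrast, for normal nested programs, $n$ $k$-similar solutions is NP-complete for every fixed $k\ge1$.*

For $k\le1$ the problem is one of counting. For $k=2$ the pairs of answer sets that are too close form a bipartite graph, so the problem reduces to bipartite matching, which needs only space polylogarithmic in the size of that graph. For hardness at $k=2$, we make the size of a largest independent set reveal whether a space-bounded computation runs forever.

Our reductions use only linearly many atoms when started from a language in nondeterministic time $2^{|\omega|}$, where $\omega$ is the input. This gives a lower bound that needs no complexity assumption.

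**Corollary 1.** *For the Hamming distance, both problems of Theorem 1 can be decided on an instance $I$ in nondeterministic time $2^{O(m)}|I|^{O(1)}$. There is an $\varepsilon>0$ such that neither can be decided in nondeterministic time $2^{\varepsilon m}|I|^{O(1)}$, even for programs of some constant bandwidth.*

We now turn to the listing problems.

**Theorem 3.** *For the Hamming distance, maximal $n$ $k$-similar solutions and maximal $n$ $k$-diverse solutions can be solved in polynomial space.*

**Theorem 4.** *Given an instance of $n$ most diverse solutions, a set $S$ of $n$ answer sets with $\Delta_{\min}(S)\ge \mathit{opt}/2$ can be listed in polynomial space. Distinguishing $\mathit{opt}\ge4$ from $\mathit{opt}=2$ is NEXP-hard, even for normal programs of constant bandwidth. Hence no polynomial-space algorithm always achieves $\Delta_{\min}(S)>\mathit{opt}/2$, unless PSPACE = NEXP.*

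Both algorithms apply a parallel algorithm for maximal independent sets to a graph that is never stored.

**Discussion.** Eiter et al. give two complete methods. One enumerates all answer sets and searches for a clique, and the other solves a program containing $n$ copies of the original. Both can produce exponentially large ground instances when $n$ is in binary. By Corollary 1 this cannot be avoided: no translation running in time $2^{o(m)}|I|^{O(1)}$ reduces either decision problem to answer set existence for a ground normal nested program.

The programs in our reductions can be written as clauses over the same atoms, with the same bandwidth bound. Theorem 1 and the three-way classification in Theorem 2 therefore also hold for the models of CNF formulas.

## 5 Related Work

**Related work on similar and diverse solutions.** The closest work is that of Eiter et al. (2013), whose problems we study. It builds on work by Bailleux and Marquis (1999) in propositional logic and Hebrard et al. (2005) in constraint programming.

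Distant pairs of solutions are studied for Boolean constraints by Crescenzi and Rossi (2002), Gima et al. (2024) and Misra et al. (2024), and for argumentation by Fichte et al. (2026). Baste et al. (2022) treat the number of solutions as a parameter, and Austrin et al. (2024) give exponential-time algorithms for dispersed satisfying assignments. Merkl et al. (2025), who study conjunctive queries, explicitly set the binary encoding aside and take the number of answers in unary. We know of no earlier classification for the binary encoding.

**Related work on succinct graphs.** Independent set is NEXP-complete for graphs described by circuits (Papadimitriou and Yannakakis 1986) or by ordered binary decision diagrams (Feigenbaum et al. 1999). Maximum flow is PSPACE-hard even for diagrams of constant width (see Sawitzki 2006). In those settings the input specifies the edges freely, so NEXP-hardness for a specially designed distance measure is to be expected. Here the input specifies only the vertices, by local constraints, and the Hamming distance dictates the edges.

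**Related work on solution graphs.** Gopalan et al. (2009) use transition variables to simulate a machine by single-bit changes, and Wrochna (2018) obtains PSPACE-hard reconfiguration problems of bounded bandwidth from string rewriting. Lemma 3 adapts these ideas. Reachability concerns only the component of the starting point, whereas an independence number depends on every vertex. We therefore have to determine the whole solution graph, including the parities of its paths.

**Other ingredients.** Lemma 2 is the subdivision argument of Poljak (1974), in the form known as vertex folding (Chen et al. 2001). Lemma 4 is a variant of the usual tableau construction (Papadimitriou 1994). The factor 2 is classical for dispersion in explicitly given metrics (Ravi et al. 1994), and our algorithm uses threshold graphs in the manner of Hochbaum and Shmoys (1986). For matching we use Fenner et al. (2016). The recent NC algorithm for bipartite matching (see Kopparty and Saraf 2026) would serve as well.

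## 6 Conclusion

Without a polynomial bound on the number of requested solutions, the similarity and diversity problems of Eiter et al. are NEXP-complete, already for the Hamming distance and constant bandwidth. For diversity at fixed Hamming distance, the complexity rises from PP through PSPACE to NEXP as $k$ goes from 1 to 3. Unless PSPACE = NEXP, the best approximation factor for diversity achievable in polynomial space is 2.

Our results leave open whether diversity, like similarity, is NEXP-hard for 2-CNF constraints. They also leave open the best factor achievable in polynomial space for the most similar solutions.

## Appendix A Proofs of Theorems

We write $\alpha(G)$ for the size of a largest independent set of a graph $G$. The polynomial-space upper bounds use two published results on graphs with $N$ vertices.

- **(F1)** The existence of a perfect matching in a bipartite graph is decided by circuits of depth $O(\log^2N)$ and size $N^{O(\log N)}$, whose local structure is computable in polylogarithmic time (Fenner et al. 2016, Theorem 3.1).
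- **(F2)** A maximal independent set can be computed in deterministic NC (Karp and Wigderson 1985; Luby 1986).

By depth-first evaluation of the circuits (Borodin 1977), both tasks need only space $(\log N)^{O(1)}$. We apply them to graphs with $2^{O(m)}$ vertices whose adjacency matrices are computable, bit by bit, in polynomial space. Recomputing each bit when it is needed gives polynomial space overall.

### A.1 Local sets

Let $M\geq 2$, and let each of $D_1,\dots,D_M$ be $\{0,1\}$ or $\{0,1,2\}$. A set $X\subseteq D_1\times\dots\times D_M$ is *$h$-local* if it is given by a list of forbidden patterns, each on at most $h$ consecutive coordinates. It is *binary* if every $D_j$ is $\{0,1\}$.

Let $\delta(x,y)$ be the number of coordinates in which $x$ and $y$ differ. The graph $G(X)$ has vertex set $X$ and joins $x$ and $y$ when $\delta(x,y)=1$.

**Lemma 1.** *Fix $h$ and $r\ge1$. From an $h$-local set $X$ one can compute in polynomial time the number $|X|$ and a normal program whose answer sets correspond bijectively to $X$, with $d=2r\delta$. If $X$ is binary, one can also compute such a choice program with $d=\delta$. These programs have $O(M)$ atoms and bandwidth bounded in terms of $h$ and $r$.*

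*Proof.* To compute $|X|$, count the allowed prefixes of each length, grouped by their last $h$ values.

For the normal program, take an atom $p_{j,v}$ for each $v\in D_j$. Its rule has as body the conjunction of $\mathit{not}\ p_{j,v'}$ over all $v'\in D_j\setminus\{v\}$. These rules select exactly one value for each $j$. Add $r-1$ copies of each atom, each defined by a rule $p'\leftarrow p_{j,v}$, and add one constraint for each forbidden pattern. Each coordinate in which two vectors differ contributes $2r$ to $d$.

For the choice program, use one atom per coordinate and one constraint per pattern. In both cases, number the atoms in order of $j$. ∎

**Lemma 2.** *Suppose that a vertex $v$ has exactly two neighbors $a,b$, and that these are nonadjacent. Deleting $v$ and identifying $a$ with $b$ leaves $2\alpha(G)-|V(G)|$ unchanged.*

*Proof.* Call the new graph $G'$. It has two fewer vertices, so we must show $\alpha(G)=\alpha(G')+1$.

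Given an independent set of $G'$, replace the merged vertex by $a$ and $b$ if it is present, and add $v$ otherwise. Conversely, take an independent set of $G$. If it contains both $a$ and $b$, replace them by the merged vertex. Otherwise it contains at most one of $a,v,b$, which we delete. ∎

We call this operation *folding*. In particular, folding shortens by two any path of length at least 3 whose ends are distinct and whose internal vertices have degree 2.

### A.2 Realizing a rewriting system by Hamming distance

Fix an alphabet $\Sigma$, some of whose letters are *heads*, and a constant $C$. A *head system* consists of a set of words and a list of moves, as follows.

- The set $W\subseteq\Sigma^L$, with $L\ge2$, is given by the allowed pairs of letters at each two consecutive positions. Every word of $W$ contains exactly one head.
- A *move at position $i$* has the form $\mu=(i;\,ab\to a'b')$, where $ab\ne a'b'$ and $a$ or $b$ is a head. It applies to $w\in W$ if $w_iw_{i+1}=ab$. The result $\mu(w)$ of the replacement is required to lie in $W$.
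- Each move is declared *even* or *odd*. There are at most $C$ moves at each position, and the list may contain repetitions.

The multigraph $H$ of the system has vertex set $W$ and one edge $\{w,\mu(w)\}$ for each listed move $\mu$ and each word $w$ to which it applies. The edge inherits the parity of $\mu$. There are no loops.

**Lemma 3.** *From a head system one can compute in polynomial time an $h$-local set $X$, with $h$ constant and $M=O(L)$, such that $G(X)$ is obtained from $H$ by replacing each edge with a path through new vertices. The length of each path has the parity of its edge. An even move that changes both letters gives paths of length 6. If all moves are even, then $X$ is binary.*

*Proof.* Divide the coordinates into $L$ blocks. Block $i$ contains one bit for each letter, and we read these bits as a set $S_i\subseteq\Sigma$. It also contains a *flag* for each move at position $i$. The flag ranges over $\{0,1\}$ for an even move and over $\{0,1,2\}$ for an odd move.

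Consider $\mu=(i;\,ab\to a'b')$. Transform the pair $(\{a\},\{b\})$ into $(\{a'\},\{b'\})$ one bit at a time, first inserting the new letters and then deleting the old ones. A position whose letter does not change is left alone. This gives *stages* $0,\dots,g$, where $g=2$ or $g=4$ according as one or both letters change. Stages $j$ and $j'$ differ in exactly $|j-j'|$ bits. In each of the stages $1,\dots,g-1$, some set is not a singleton.

The *route* of $\mu$ is the following list of pairs (stage, flag value):
$$(0,1),(1,1),\dots,(g,1)\quad\text{if $\mu$ is even},$$
$$(0,1),(1,1),(1,2),(2,2),\dots,(g,2)\quad\text{if $\mu$ is odd}.$$
Two entries of a route differ in exactly one coordinate if and only if they are consecutive.

A move at position $i$ is *active* in a vector if its flag is nonzero. It then *covers* positions $i$ and $i+1$. Let $X$ consist of the vectors satisfying these conditions:

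1. No position is covered by two active moves.
2. For each active move at position $i$, the pair $(S_i,S_{i+1})$ and the flag form an entry of its route.
3. At each uncovered position $i$, the set $S_i$ is a singleton.
4. The following word $w$ belongs to $W$: at an uncovered position it has the letter in $S_i$, and at the positions covered by a move it has the left side of that move.

Each condition can be checked on windows of three consecutive blocks. For condition 4, note that $w_i$ is determined by blocks $i-1$ and $i$. Thus $X$ is $h$-local with $h=3(|\Sigma|+C)$.

Each active move covers a head of $w$. Since $w$ has only one head, at most one move is active. Hence $X$ consists of one unflagged vector for each $w\in W$ and, for each edge $(w,\mu)$ of $H$, one flagged vector for each entry of the route of $\mu$.

It remains to determine which pairs differ in exactly one coordinate.

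- Two unflagged vectors differ in at least two bits.
- Vectors with different active moves differ in two flags.
- Vectors with the same active move $\mu$ and different words $w$ differ in at least two bits outside the positions covered by $\mu$.
- Vectors belonging to the same edge $(w,\mu)$ are adjacent exactly when they are consecutive on the route.
- A flagged and an unflagged vector differ in a flag, so they are adjacent exactly when all their sets $S_i$ agree. This happens just for stage $0$ and $w$, and for stage $g$ and $\mu(w)$.

So each edge of $H$ becomes a path, of length $g+2$ if it is even and $g+3$ if it is odd, and $G(X)$ has no other edges. ∎

### A.3 A hard independent set problem

A *cell* is a pair $z=(z_1,z_2)$ of integers modulo $2^\ell$. For $e\in\{1,2\}$, let $z^e$ be the cell obtained by adding 1 to $z_e$. Let $\nu(x)\in\{0,\dots,\ell\}$ be the number of trailing ones in the $\ell$-digit binary expansion of $x$.

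A *tiling instance* over a finite set $T$ consists of $\ell\ge1$ and a list of relations $F_{e,j}\subseteq T\times T$, for $e\in\{1,2\}$ and $0\le j\le\ell$. A *tiling* is a map $\tau$ from cells to $T$ such that
$$(\tau(z),\tau(z^e))\notin F_{e,\nu(z_e)}\qquad\text{for all $z$ and $e$.}$$

**Lemma 4.** *For every $A\in\mathrm{NEXP}$ there is a finite set $T$ and a polynomial-time reduction from $A$ to the existence of a tiling over $T$. If $A$ is in nondeterministic time $2^{|\omega|}$, where $\omega$ denotes the input, then $\ell=O(|\omega|)$.*

*Proof.* Write $\omega=\omega_0\cdots\omega_{|\omega|-1}$, and let $\omega_j$ be a new end marker for $j\ge|\omega|$. Consider a tape of length $2^\ell$ with two tracks. The input track holds $\omega_{\nu(x)}$ in square $x$, and the work track is blank.

Since $\nu(2^j-1)=j$, a fixed one-tape machine can recover $\omega$ in time $2^{O(|\omega|)}$. It visits the squares $2^j-1$ for $j=0,1,\dots$ until it meets the end marker. It then simulates a nondeterministic acceptor for $A$ on the work track. The total time is bounded, independently of $\ell$, by $2^{|\omega|^{O(1)}}$, and by $2^{O(|\omega|)}$ under the additional hypothesis.

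Choose $\ell>|\omega|$ so that $2^\ell-1$ exceeds this bound. We may assume that the machine starts in square 0, never moves left of it, has two possibly equal options at each step, and repeats its halting configurations.

A *symbol* is the content of a square, possibly together with a state. A tile consists of a triple of symbols, a *choice bit* and a *start bit*. The outer members of the triple may also be a border sign $\#$, but the middle member may not. The tile at $(x,y)$ is meant to describe squares $x-1,x,x+1$ at time $y$. We define $F_{e,j}$ by stating which pairs $(t,t')$ are allowed.

*Horizontal pairs ($e=1$).* If $j<\ell$, the last two symbols of $t$ are the first two of $t'$, and the choice bits agree. If $j=\ell$, then $t$ ends with $\#$ and $t'$ begins with $\#$. In addition, for every $j$, if $t$ has start bit 1, then its middle symbol has input $\omega_j$ and a blank work track. That symbol carries the initial state if $t$ begins with $\#$, and no state otherwise.

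*Vertical pairs ($e=2$).* If $j<\ell$, then $t'$ has start bit 0, and its middle symbol is the one that the machine produces from the triple of $t$ under the choice bit of $t$. If $j=\ell$, then $t'$ has start bit 1, and the middle symbol of $t$ carries no nonaccepting state.

The value $\nu=\ell$ occurs only in the last column and the last row. Hence the conditions say that row 0 is the initial configuration, that each further row follows from its predecessor by one step, and that the last row is accepting. A tiling therefore exists if and only if $\omega\in A$. ∎

**Lemma 5.** *For every $A\in\mathrm{NEXP}$ there is a constant $h$ and a polynomial-time map from inputs $\omega$ to pairs $(X,n)$, with $X$ an $h$-local set and $2\le n\le|X|$, such that*
$$\omega\in A\iff\alpha(G(X))\ge n.$$
*If $A$ is in nondeterministic time $2^{|\omega|}$, then $M=O(|\omega|)$.*

*Proof.* Take the tiling instance of Lemma 4. Let $G_T$ be the graph on the pairs $(z,t)$ of a cell and a tile, with two kinds of edges:

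- $(z,t)$ is joined to $(z,t')$ whenever $t\ne t'$;
- $(z,t)$ is joined to $(z^e,t')$ whenever $(t,t')\in F_{e,\nu(z_e)}$.

A tiling exists if and only if $\alpha(G_T)\ge4^\ell$.

We construct a head system of length $\ell+1$. Its alphabet is the disjoint union of the *left letters* $u\in\{0,1\}$, the *right letters* $a=(a_1,a_2)\in\{0,1\}^2$, and the heads $(e,\beta,t)\in\{1,2\}\times\{0,1\}\times T$. The set $W$ consists of all words
$$u^{(1)}\cdots u^{(j)}\,(e,\beta,t)\,a^{(j+1)}\cdots a^{(\ell)},\qquad 0\le j\le\ell.$$
This form can be enforced by allowed pairs at consecutive positions.

Such a word *denotes* the pair $(z,t)$ defined as follows, with digits numbered from the least significant. For $i\le j$, digit $i$ of $z_e$ is $\beta$ and digit $i$ of $z_{3-e}$ is $u^{(i)}$. For $i>j$, the $i$th digits of $z_1$ and $z_2$ are the two components of $a^{(i)}$.

The even moves are:

- **(E1)** at every position $i\le\ell$, $\;(e,\beta,t)\,a\to a_{3-e}\,(e,\beta,t)$, provided that $a_e=\beta$;
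- **(E2)** at position 1, $\;(e,\beta,t)\,a\to(1,0,t)\,a$, for $(e,\beta)\ne(1,0)$.

They preserve the pair denoted. Fix $(z,t)$ and $(e,\beta)$. There is one word denoting $(z,t)$ with head $(e,\beta,t)$ for each $j$ from 0 up to the number of trailing digits of $z_e$ equal to $\beta$. The edges from (E1) join these words in a path. The edges from (E2) join the starting points of the four such paths in a star. Thus the even edges form a forest, whose trees are exactly the classes of words denoting the same pair.

The odd moves are:

- **(O1)** at position 1, $\;(1,0,t)\,a\to(1,0,t')\,a$, for $t\ne t'$;
- **(O2)** at position $j+1$, for $0\le j<\ell$ and $(t,t')\in F_{e,j}$, $\;(e,1,t)\,a\to(e,0,t')\,a'$, where $a_e=0$, $a'_e=1$ and $a'_{3-e}=a_{3-e}$;
- **(O3)** at position $\ell$, for $(t,t')\in F_{e,\ell}$, $\;u\,(e,1,t)\to u\,(e,0,t')$.

The moves (O1) give the first kind of edge of $G_T$. A move (O2) applies to a word denoting $(z,t)$ with $\nu(z_e)=j$ and produces a word denoting $(z^e,t')$, and every such $z$ occurs. The moves (O3) do the same for $\nu(z_e)=\ell$. Consequently, contracting the even edges of $H$ gives $G_T$, up to parallel edges, and no odd edge has both ends in one tree.

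The alphabet and the number of moves per position depend only on $T$. Let $X$ be given by Lemma 3. In $G(X)$, fold each odd path down to length 1 and each even path down to length 2. Then fold the midpoints of the even paths one at a time. At each step the two neighbors are distinct, because the even edges form a forest. They are nonadjacent, because no odd edge lies within a tree. The result is $G_T$, so Lemma 2 gives
$$\alpha(G(X))=\alpha(G_T)+\frac{|X|-4^\ell|T|}{2}.$$
Set $n=4^\ell+(|X|-4^\ell|T|)/2$. Each folding removes two vertices, so $n$ is an integer with $2\le n\le|X|$. It is computable in polynomial time by Lemma 1. Finally, $M=O(\ell)$. ∎

### A.4 The main results

**Proof of Theorem 1.**

*Membership.* Reject if $n>2^m$. Otherwise guess $n$ distinct sets of atoms, check that they are answer sets, and run the nondeterministic test for $\Delta$. On an instance $I$ this takes time $(2^m|I|)^{O(1)}$.

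*Hardness for diversity.* Apply Lemma 5 to a fixed NEXP-complete language, and then Lemma 1 with $r=1$. Since $d=2\delta$, the 3-diverse sets of answer sets correspond exactly to the independent sets of $G(X)$.

*Hardness for similarity.* Take the same pair $(X,n)$. Define the *color* of $x\in X$ as $\sum_jx_j \bmod 3$. Adjacent vertices of $G(X)$ have different colors.

For each $j\le M$ we define a constant-size set of *states of layer $j$*. A state $\sigma$ records:

- values for the coordinates $\max(1,j-h+1),\dots,j$, containing no forbidden pattern;
- a running sum modulo 3, which in layer 1 equals the value of coordinate 1;
- a color $c(\sigma)\in\mathbb Z_3$, which in layer $M$ equals the running sum.

Let $v(\sigma)$ be the value recorded for coordinate $j$. States $\sigma$ and $\sigma'$ in layers $j$ and $j+1$ are *compatible* if they agree on common coordinates, have the same color, and the running sum of $\sigma'$ is that of $\sigma$ plus $v(\sigma')$. Sequences of compatible states through all $M$ layers correspond bijectively to the vectors $x\in X$. All states in the sequence for $x$ carry the color of $x$.

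Layer $j$ of the program has seven atoms $p_{\sigma,1},\dots,p_{\sigma,7}$ for each of its states, and nine further atoms $q_{j,c,v}$ with $c,v\in\mathbb Z_3$. For a state $\sigma$ of this layer, let
$$Q(\sigma)=\{q_{j,c(\sigma),v(\sigma)}\}\cup\{q_{j,c(\sigma)-1,v}: v\ne v(\sigma)\}.$$
Take the choice program with the following clauses, all of which are Horn and have two literals:

- $p_{\sigma,1}\to p_{\sigma,i}$ and $p_{\sigma,i}\to p_{\sigma,1}$, for $2\le i\le7$;
- $\neg p_{\sigma,1}\vee\neg p_{\sigma',1}$, for distinct states of one layer and for incompatible states of consecutive layers;
- $p_{\sigma,1}\to q$ for $q\in Q(\sigma)$, and $p_{\sigma,1}\to\neg q$ for the other six $q$-atoms of the layer.

The program has $O(M)$ atoms and constant bandwidth. An answer set selects at most one state in each layer. Call it *complete* if it selects one in every layer. The complete answer sets correspond bijectively to $X$. The number $Z$ of incomplete answer sets can be computed in polynomial time by counting layer by layer.

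We now compute the contribution of one layer to the distance between two answer sets.

Suppose first that they select states $\sigma,\sigma'$ of different colors. By symmetry we may call the colors $c$ and $c+1$, respectively. The $p$-atoms contribute 14. The $q$-atoms with color index $c$ contribute 3 if $v(\sigma)=v(\sigma')$ and 1 otherwise. Those with index $c+1$ contribute 1, and those with index $c-1$ contribute 2.

If the selected states have the same color, the $p$-atoms contribute at most 14 and the $q$-atoms at most 4. If one of the answer sets selects no state, the $p$-atoms contribute at most 7 and the $q$-atoms at most 9. In summary:

| Situation in the layer | Contribution |
|---|---|
| different colors, equal values | $20$ |
| different colors, different values | $18$ |
| equal colors | at most $18$ |
| some answer set selects no state | at most $16$ |

Set $k=20M-4$. An incomplete answer set is within distance $k$ of every answer set. Two complete answer sets of equal color are at distance at most $18M\le k$, since $M\ge2$. Two complete answer sets of different colors, corresponding to $x\neq y$, are at distance exactly $20M-2\delta(x,y)$. This exceeds $k$ if and only if $\delta(x,y)=1$.

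Adjacent vectors have different colors, so the pairs at distance greater than $k$ are exactly the edges of $G(X)$. A largest $k$-similar set therefore has size $Z+\alpha(G(X))$, and we ask for $Z+n$ solutions.

To obtain a normal program, replace each choice rule by $p\leftarrow\mathit{not}\ \bar p$ and $\bar p\leftarrow\mathit{not}\ p$, with a new atom $\bar p$. This doubles all distances, so we double $k$. The bandwidth remains bounded. ∎

**Proof of Theorem 2.**

*Diversity, $k\le1$.* The question is whether there are at least $n$ answer sets. This is in PP, because answer sets are recognizable in polynomial time. Deciding whether a CNF formula has at least $n$ models is PP-complete (Simon 1975), and we can ensure $n\ge2$ by adding an unused variable and doubling $n$. The choice program of the formula, converted to a normal program as above, has the same number of solutions.

Distinct answer sets of a normal program are incomparable, so their distance is at least 2. For normal programs, the same argument therefore covers $k=2$.

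*Diversity, $k\ge3$.* Membership follows from Theorem 1. For hardness, apply Lemma 5 and then Lemma 1 with $r=\lceil k/4\rceil$. Since $2r<k\le4r$, the $k$-diverse sets correspond exactly to the independent sets of $G(X)$.

*Diversity, $k=2$: membership.* Join two answer sets when their distance is 1. This graph is bipartite, with sides $U$ and $V$ given by the parity of the cardinality. Its vertices can be counted and indexed in polynomial space.

By König's theorem, its independence number is $|U|+|V|$ minus the size of a largest matching. To test for a matching of size $t\le\min(|U|,|V|)$, add $|V|-t$ new vertices adjacent to all of $V$, and $|U|-t$ new vertices adjacent to all of $U$. The enlarged bipartite graph has a perfect matching if and only if the original has a matching of size $t$. By (F1), this can be tested in polynomial space.

*Diversity, $k=2$: hardness.* Fix a deterministic machine that uses only the squares of its input and for which running forever is PSPACE-complete. Such a machine is obtained from a linear-space decider for a suitably padded PSPACE-complete language, by replacing acceptance with an infinite loop. We may assume that inputs have length at least 2, that every step moves the head, and that the first step exists and moves right.

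For an input $\omega_1\cdots\omega_L$, we construct a head system of length $L$. For each tape symbol $\gamma$ there are a left letter $\gamma^-$, a right letter $\gamma^+$, and a head $(\gamma,q)$ for each state $q$. There is also a letter $*$, which at position $i$ stands for the unread symbol $\omega_i$. A word of $W$ consists of left letters, one head, right letters and letters $*$, in this order. Any of the three groups other than the head may be empty.

All moves are even. For a transition that in state $q$ reads $\gamma$, writes $\gamma'$ and enters state $q'$, we include the following moves at each position $i<L$:
$$(\gamma,q)\,\eta^+\to\gamma'^-\,(\eta,q'),\qquad(\gamma,q)\,{*}\to\gamma'^-\,(\omega_{i+1},q')\qquad\text{if it goes right},$$
$$\eta^-\,(\gamma,q)\to(\eta,q')\,\gamma'^+\qquad\text{if it goes left}.$$
Here $\eta$ ranges over the tape symbols. At most one move applies to any word.

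The start word is $w^0=(\omega_1,q_0)\,{*}\cdots{*}$, where $q_0$ is the initial state. The move that applies to $w^0$ applies to no other word, because $*$ can be followed only by $*$. We list this move twice. This adds exactly one parallel edge to the multigraph $H=(W,E)$.

Let $J$ be the vertex–edge incidence graph of $H$. We claim that
$$\alpha(J)=\sum_K\max\bigl(|V(K)|,|E(K)|\bigr),\tag{1}$$
where $K$ ranges over the components of $H$. The lower bound follows by taking all vertices or all edges of each component.

For the upper bound, root a spanning tree of $K$ and match each nonroot vertex with the edge to its parent. If $K$ has an edge outside the tree, choose the root to be an end of that edge, and match the two. This gives a matching in $J$ of size $\min(|V(K)|,|E(K)|)$. An independent set omits an end of each matching edge, which proves (1).

Disregard the duplicate edge for the moment, and direct each edge from $w$ to $\mu(w)$. Every vertex has out-degree at most 1, so $|E(K)|\le|V(K)|$ for every component. If the machine halts, the component of $w^0$ contains a vertex of out-degree 0, and the inequality is strict there. If the machine runs forever, that component contains a cycle, and equality holds. Restoring the duplicate edge, we obtain from (1)
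$$\alpha(J)=\begin{cases}|W|+1&\text{if the machine runs forever,}\\ |W|&\text{if it halts.}\end{cases}$$

Lemma 3 gives a binary local set $X$. Every move changes both letters, so every edge becomes a path of length 6 and $|X|=|W|+5|E|$. Folding each path twice produces $J$. Hence $\alpha(G(X))=\alpha(J)+2|E|$.

The numbers $|W|$ and $|X|$ can be computed by counting prefixes, and they determine $|E|$. The choice program of Lemma 1 has $d=\delta$ and constant bandwidth. It has $|W|+2|E|+1$ answer sets at pairwise distance at least 2 if and only if the machine runs forever.

*Similarity, fixed $k\ge1$.* A $k$-similar set lies within distance $k$ of any one of its members, so it has at most $(m+1)^k$ elements. It can therefore be guessed and checked in polynomial time. For hardness, take the choice program of a CNF formula with one additional unconstrained atom. It has two answer sets at distance at most $k$ if and only if the formula is satisfiable. ∎

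**Proof of Corollary 1.** The upper bound was shown in the proof of Theorem 1.

By the nondeterministic time hierarchy theorem (Seiferas et al. 1978), some language $A$ is in nondeterministic time $2^{|\omega|}$ but not in nondeterministic time $O(2^{|\omega|/2})$. Apply Lemma 5 to $A$, followed by either reduction in the proof of Theorem 1. In polynomial time we obtain an equivalent instance of constant bandwidth with $m\le c|\omega|$, for some constant $c$.

An algorithm as in the statement with $\varepsilon=1/(4c)$ would then accept $A$ in nondeterministic time $2^{|\omega|/4}|\omega|^{O(1)}$. This is a contradiction. ∎

**Proof of Theorem 3.** Join two distinct answer sets when their distance is greater than $k$ (resp. less than $k$). The independent sets of this graph are the $k$-similar (resp. $k$-diverse) sets.

By (F2), a maximal independent set $Y$ can be listed in polynomial space. Output its first $\min(n,|Y|)$ members. If $|Y|\ge n$, the output cannot be enlarged because of the size bound. Otherwise it cannot be enlarged because $Y$ is maximal. ∎

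**Proof of Theorem 4.**

*Algorithm.* For $1\le r\le m$, join two distinct answer sets when their distance is less than $r$. Let $Y_r$ be the maximal independent set that (F2) computes for this graph. Find the largest $r$ with $|Y_r|\ge n$, and output $n$ members of $Y_r$. Such an $r$ exists because $Y_1$ contains all answer sets. The computation uses polynomial space, and the output is $r$-diverse.

Let $S^*$ be an optimal set, and put $r_0=\lceil \mathit{opt}/2\rceil$. By maximality, each member of $S^*$ is within distance $r_0-1$ of a member of $Y_{r_0}$. Two members of $S^*$ cannot be this close to the same member of $Y_{r_0}$, since $2(r_0-1)<\mathit{opt}$. Hence $|Y_{r_0}|\ge n$, and the algorithm chooses some $r\ge r_0$.

*Hardness.* Take the diversity instance from the proof of Theorem 1. It has at least $n$ answer sets by Lemma 5, and all distances between them are even. Therefore $\mathit{opt}\ge4$ for positive instances and $\mathit{opt}=2$ for negative ones.

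An algorithm that always achieves $\Delta_{\min}(S)>\mathit{opt}/2$ thus returns a 3-diverse set exactly on the positive instances. If it runs in polynomial space, we can test its output for 3-diversity in polynomial space, by rerunning it for each pair of output positions. This would give PSPACE = NEXP. ∎
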